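# A Short Proof of Strong Duality for Separated Continuous Linear Programs with Linear Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiss proved that a separated continuous linear program with linear data and its symmetric dual have, under a feasibility and boundedness assumption, complementary slack optimal solutions with piecewise constant controls and continuous piecewise linear states. We give a short proof under the same assumption. It uses only finite-dimensional LP duality, a count of supports, and the closedness of linear images of polyhedra. A finite enumerative algorithm follows. Under an additional non-degeneracy assumption, we also obtain uniqueness and a description by adjacent bases, with intervals of length zero allowed.

**Key words.** Continuous linear programming, strong duality, base-sequences

## 1. Introduction

Continuous linear programs originate with Bellman [3]. Tyndall [12] proved an early duality theorem for them by discretizing time. Anderson [1] studied the separated subclass as a model of job shops; see also [2]. We consider the separated problem with linear data, in the form given by Weiss [14]:

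$$
\text{SCLP}\qquad
\begin{aligned}
\max\ &\int_0^T \big((\gamma+(T-t)c)\cdot u(t)+d\cdot y(t)\big)\,dt\\
\text{s.t. }&\int_0^t Gu(s)\,ds+Fy(t)+x(t)=\alpha+at,\\
&Hu(t)=b,\qquad u(t),x(t)\ge 0,\qquad 0\le t\le T .
\end{aligned}
\tag{1}
$$

The matrices $G,H,F$ have sizes $K\times J$, $I\times J$, $K\times L$. A prime denotes transposition. Results of [14] are quoted from its November 2002 version.

For bounded control regions, Pullan [6–8] obtained piecewise constant optimal controls, and strong duality with a non-symmetric dual whose solutions may jump. Luo and Bertsimas [5] treated the breakpoints as variables of a quadratic program and proved the absence of a duality gap without boundedness. Weiss [14, Theorem 1] proved the symmetric theorem stated in the abstract, in which neither solution jumps. His proof verifies a parametric simplex algorithm, which requires a classification of collisions, perturbations of the data and recursive subproblems.

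The closest work to ours is that of Shindin and Weiss [10, 11], who allow measures as controls. In [10] they discretize, following Pullan and Wang, Zhang and Yao [13]. They bound the discrete solutions using a Slater condition and an auxiliary continuous program, and pass to a limit by Helly's theorems. They then show that the objective rate of the limit is monotone and takes finitely many values. In [11] they remove the Slater condition by perturbation and a theory of base-sequences. The resulting solutions may still have impulses at $0$ and $T$.

Our observation is that monotonicity and finiteness already hold exactly in the discretized problem, because its primal and dual objective rates interlace. This bounds the duality gap, bounds the number of pieces independently of the grid, and removes the need for impulses. Only a finite-dimensional limit remains. The proof of strong duality thus needs no bases, perturbations, Slater condition, measures or bounds on the controls.

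Besides the duality theorem of finite LP with complementary slackness, we use Fourier–Motzkin elimination [9]. It shows that a linear image of a polyhedron is a polyhedron, and hence closed. It also shows that a linear image of a set given by finitely many weak and strict linear inequalities is a set of the same kind.

Section 2 states the results. Section 3 proves the main theorem, and **Sections 2.1 and 3 together contain the whole proof**. Section 4 derives the finite algorithm and the structure of the solutions. Section 5 gives an example, and Section 6 discusses the scope of the argument.

## 2. Theory

### 2.1. Duality

The symmetric dual of [14] runs in reversed time:

$$
\text{SCLP}^*\qquad
\begin{aligned}
\min\ &\int_0^T \big((\alpha+(T-t)a)\cdot p(t)+b\cdot r(t)\big)\,dt\\
\text{s.t. }&\int_0^t G'p(s)\,ds+H'r(t)-q(t)=\gamma+ct,\\
&F'p(t)=d,\qquad p(t),q(t)\ge 0,\qquad 0\le t\le T .
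\end{aligned}
\tag{2}
$$

The controls $u,p$ are bounded and measurable, and $x,y,q,r$ are integrable. Changing the signs of its objective and first constraint puts (2) in the form (1). Arguments about (1) therefore apply to (2).

**Proposition 1** (weak duality [14]). *For feasible solutions of (1) and (2), the dual objective minus the primal objective equals*

$$
\int_0^T\big(p(T-t)\cdot x(t)+u(t)\cdot q(T-t)\big)\,dt\ \ge\ 0. \tag{3}
$$

*Proof.* Let
$$C=\iint_{0<s<t<T}p(T-t)\cdot Gu(s)\,ds\,dt+\int_0^T(d\cdot y+b\cdot r)\,dt.$$
Substituting the primal constraint into the dual objective and using $F'p=d$ gives $C+\int_0^T p(T-t)\cdot x(t)\,dt$. Substituting the dual constraint into the primal objective and using $Hu=b$ gives $C-\int_0^T u(t)\cdot q(T-t)\,dt$. □

A feasible pair is *complementary slack* if the gap (3) is zero. Both solutions are then optimal.

A *primal rate* is a triple of vectors $(u,\dot y,\dot x)$, and a *dual rate* is a triple $(p,\dot r,\dot q)$, such that

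$$
\begin{aligned}
Gu+F\dot y+\dot x&=a,& Hu&=b,& u&\ge0,\\
G'p+H'\dot r-\dot q&=c,& F'p&=d,& p&\ge0 .
\end{aligned}
\tag{4}
$$

Their *values* are $V=c\cdot u+d\cdot\dot y$ and $W=a\cdot p+b\cdot\dot r$. Substituting for $a,b,c,d$ from (4) shows that any primal rate and any dual rate satisfy

$$
W-V=p\cdot\dot x+u\cdot\dot q. \tag{5}
$$

The following is Assumption 1 of [14].

**Assumption 1** (feasibility and boundedness).

(i) *The programs $\max\{d\cdot y: Fy+x=\alpha,\ x\ge0\}$ and $\min\{b\cdot r: H'r-q=\gamma,\ q\ge0\}$ have optimal solutions $(y^\circ,x^\circ)$ and $(r^\circ,q^\circ)$.*

(ii) *There is a primal rate with $\dot x\ge0$ and $u\cdot q^\circ=0$, and there is a dual rate with $\dot q\ge0$ and $p\cdot x^\circ=0$.*

We fix two such rates and write $\underline V$ and $\overline W$ for their values.

**Theorem 1** (Weiss [14, Theorems 1 and 2]). *Under Assumption 1, for every $T>0$, problems (1) and (2) have complementary slack optimal solutions in which $u,p$ are piecewise constant and $x,y,q,r$ are continuous and piecewise linear, with finitely many pieces. These solutions can be chosen to start at $(y^\circ,x^\circ)$ and $(r^\circ,q^\circ)$.*

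The proof is in Section 3. We call a feasible solution *polygonal* if its control is piecewise constant and its other components are continuous and piecewise linear, with finitely many pieces.

### 2.2. Base sequences and validity regions

From now on the *states* are $x_1,\dots,x_K,q_1,\dots,q_J$. The *partner* of $x_k$ is $p_k$, and the partner of $q_j$ is $u_j$. A *pattern* is a set $S$ of states.

A primal and a dual rate *fit* $S$ if the states outside $S$ have slope zero and the partners of the states in $S$ are zero. If such rates exist, $S$ is *admissible*. By (5), every fitting primal rate then has the same value as every fitting dual rate. We call this number $V(S)$.

Consider polygonal solutions of (1) and (2) with a common partition $0=t_0<\dots<t_N=T$, the dual being read at time $T-t$. The pair *follows* $S_1,\dots,S_N$ if, on the $n$th interval, the states outside $S_n$ and the partners of the states in $S_n$ all vanish. Such a pair is optimal by (3). The *validity region* of a sequence is the set of $(T,\alpha,\gamma)$ for which some pair follows it.

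**Theorem 2.** *Under Assumption 1, the solutions in Theorem 1 can be chosen to follow a sequence of admissible patterns with*

$$
\overline W\ge V(S_1)>\dots>V(S_N)\ge\underline V. \tag{6}
$$

*There are at most $2^{2^{K+J}}$ sequences with strictly decreasing values. Their validity regions are convex polyhedral cones, not necessarily closed, which cover all $(T,\alpha,\gamma)$ with $T>0$ that satisfy Assumption 1. For any such data, an optimal pair can be found by solving at most $2^{K+J}+2^{2^{K+J}}$ finite linear programs.*

The next assumption is also from [14].

**Assumption 2** (non-degeneracy). *The vector $\begin{bmatrix}a\\ b\end{bmatrix}$ lies in the span of no set of fewer than $K+I$ columns of $\begin{bmatrix}G&F&\mathrm{Id}\\H&0&0\end{bmatrix}$. The vector $\begin{bmatrix}c\\ d\end{bmatrix}$ lies in the span of no set of fewer than $J+L$ columns of $\begin{bmatrix}G'&H'&-\mathrm{Id}\\F'&0&0\end{bmatrix}$.*

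Let $B(S)$ consist of all $\dot y_l$, the $\dot x_k$ with $x_k\in S$, and the $u_j$ with $q_j\notin S$. In a passage from $S$ to $S^+$, the *ending* states are the $x_k\in S\setminus S^+$ and the $q_j\in S^+\setminus S$. They correspond to the leaving variables $B(S)\setminus B(S^+)$. The two patterns are *adjacent* if exactly one state ends.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold for every $T>0$.*

(i) *If $S$ is admissible, then $B(S)$ is a basis of the primal equations in (4). Exactly one pair of rates fits $S$, and all its basic variables, primal and dual, are non-zero.*

(ii) *The optimal solutions of (1) and (2) are unique up to null sets of times.*

(iii) *The sequence (6) can be extended, by inserting admissible patterns with intervals of length zero, so that consecutive patterns are adjacent and each ending state vanishes at its breakpoint.*

Theorems 2 and 3 are deduced from Theorem 1 and its proof in Section 4. Section 5 shows that intervals of length zero can be unavoidable on an open set of $(T,\alpha,\gamma)$.

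## 3. Construction of optimal solutions

Throughout this section only Assumption 1 is in force.

### 3.1. Interlacing on a grid

Fix $N\ge1$, and put $h=T/N$ and $t_n=nh$. The following finite programs, with constraints for $n=1,\dots,N$, are dual to each other. They are analogous to the pair in [10, Section 4.2], without the impulse variables.

$$
\begin{aligned}
\max\ &\textstyle\sum_n\big((\gamma+(T-t_{n-1})c)\cdot u^n+d\cdot y^n\big)\\
\text{s.t. }&hG(u^1+\dots+u^n)+Fy^n+x^n=\alpha+at_n,\\
&Hu^n=b,\qquad u^n,x^n\ge0;\\[6pt]
\min\ &\textstyle\sum_n\big((\alpha+at_n)\cdot p^n+b\cdot r^{n-1}\big)\\
\text{s.t. }&hG'(p^n+\dots+p^N)+H'r^{n-1}-q^{n-1}=\gamma+(T-t_{n-1})c,\\
&F'p^n=d,\qquad p^n,q^{n-1}\ge0 .
\end{aligned}
$$

Both are feasible: start from the boundary values of Assumption 1(i) and move at the constant rates of Assumption 1(ii). By LP duality they have a complementary slack optimal pair, which we fix.

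Put $(y^0,x^0)=(y^\circ,x^\circ)$ and $(r^N,q^N)=(r^\circ,q^\circ)$. Subtracting consecutive constraints shows that step $n$ carries a primal and a dual rate,

$$
\Big(u^n,\ \frac{y^n-y^{n-1}}h,\ \frac{x^n-x^{n-1}}h\Big),\qquad
\Big(p^n,\ \frac{r^{n-1}-r^n}h,\ \frac{q^{n-1}-q^n}h\Big).
$$

Let $V_n$ and $W_n$ be their values.

Now add a primal step $N+1$ and a dual step $0$, using the two rates of Assumption 1(ii). Then $V_{N+1}=\underline V$ and $W_0=\overline W$, and the new vectors $x^{N+1}=x^N+h\dot x$ and $q^{-1}=q^0+h\dot q$ are non-negative. Complementary slackness and Assumption 1(ii) together say that

$$
p^n\cdot x^n=0,\qquad u^{n+1}\cdot q^n=0\qquad(0\le n\le N). \tag{7}
$$

Identity (5) becomes

$$
h(W_m-V_n)=p^m\cdot(x^n-x^{n-1})+u^n\cdot(q^{m-1}-q^m) \tag{8}
$$

for $0\le m\le N$ and $1\le n\le N+1$.

The *support* of a grid point $n\in\{0,\dots,N\}$ is the set of positive coordinates of $(x^n,q^n)$. For each support that occurs, *mark* the first and the last grid point having it. At most
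$$M=2^{K+J+1}$$
points are marked, and $0$ and $N$ are among them.

**Proposition 2.** *The values interlace:*

$$
\overline W=W_0\ge V_1\ge W_1\ge V_2\ge\dots\ge V_N\ge W_N\ge V_{N+1}=\underline V. \tag{9}
$$

*At every unmarked point $n$, we have $V_n=V_{n+1}$ and $W_n=W_{n+1}$.*

*Proof.* By (7) and (8),

$$
h(V_n-W_n)=p^n\cdot x^{n-1}+u^n\cdot q^n\ge0\qquad(1\le n\le N). \tag{10}
$$

Suppose that grid points $l$ and $m$ have the same support. All vectors in (7) are non-negative, so $p^m\cdot x^l=0$ and $u^{l+1}\cdot q^m=0$. Hence (8) gives

$$
h(W_m-V_{l+1})=p^m\cdot x^{l+1}+u^{l+1}\cdot q^{m-1}\ge0. \tag{11}
$$

Inequality (10) and the case $l=m$ of (11) prove (9).

If $n$ is unmarked, there are grid points $l<n<m$ with the same support. Then (9) gives $V_{l+1}\ge W_{l+1}\ge\dots\ge V_m\ge W_m$, while (11) gives $W_m\ge V_{l+1}$. All these values are therefore equal, and they include $V_n,W_n,V_{n+1},W_{n+1}$. □

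### 3.2. Solutions with few pieces

Write $U(t)=\int_0^tu(s)\,ds$. Integration by parts puts the objective of (1) in the form

$$
\gamma\cdot U(T)+\int_0^T\varphi(t)\,dt,\qquad \varphi=c\cdot U+d\cdot y. \tag{12}
$$

On each piece of a polygonal solution, the slope of $\varphi$ is the value of the rate in use.

Suppose that nodes $(s_i,U^i,y^i)$, with $0=s_0<\dots<s_m=T$, satisfy

$$
0=U^0\le\dots\le U^m,\qquad GU^i+Fy^i\le\alpha+as_i,\qquad HU^i=bs_i. \tag{13}
$$

Linear interpolation then gives a polygonal solution, with $u$ the slope of $U$ and $x$ the slack. Conversely, the breakpoints of a polygonal solution satisfy (13), and (13) survives the removal of interior nodes. With (12), this gives the following averaging rule (compare [10, Section 5]).

**Deletion rule.** *If the rates on the two sides of a breakpoint have equal values, the breakpoint can be deleted without affecting feasibility, $\varphi$, or the objective.*

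Call a polygonal solution of (1) or (2) *short* if it starts at the boundary values of Assumption 1(i), has at most $M$ pieces, and uses only rates with values in $[\underline V,\overline W]$. This definition does not involve the grid.

**Corollary 1.** *For every $N$ there are short solutions of (1) and (2) whose gap is at most $(\overline W-\underline V)T^2/(2N^2)$.*

*Proof.* Interpolate the grid solutions, so that $u(t)=u^n$ and $p(T-t)=p^n$ on $(t_{n-1},t_n)$, while $x(t_n)=x^n$ and $q(T-t_n)=q^n$. By (7), (10) and (9), the gap (3) is

$$
\frac h2\sum_{n=1}^N\big(p^n\cdot x^{n-1}+u^n\cdot q^n\big)
=\frac{h^2}2\sum_{n=1}^N(V_n-W_n)\le\frac{h^2}2(\overline W-\underline V).
$$

By Proposition 2, the deletion rule removes every unmarked point from both solutions. What remains is short. □

**Proposition 3.** *Each of (1) and (2) has a best short solution.*

*Proof.* By symmetry it suffices to treat (1). As in [5], we let the breakpoints vary. Let $\Pi$ be the polyhedron of all $(s_i,U^i,y^i)_{i=0}^M$ that satisfy (13) and

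$$
0=s_0\le\dots\le s_M=T,\qquad y^0=y^\circ,
$$
$$
\underline V\,(s_i-s_{i-1})\le\varphi_i-\varphi_{i-1}\le\overline W\,(s_i-s_{i-1}), \tag{14}
$$

where $\varphi_i=c\cdot U^i+d\cdot y^i$. On $\Pi$ define

$$
\Phi=\gamma\cdot U^M+\tfrac12\sum_{i=1}^M(s_i-s_{i-1})(\varphi_{i-1}+\varphi_i).
$$

By (12), every short solution gives a point of $\Pi$ at which $\Phi$ equals its objective; we repeat nodes if necessary. Conversely, take any point of $\Pi$. By (14), nodes with equal times have equal $\varphi_i$. Keep one node for each distinct time, including nodes $0$ and $M$, and interpolate. The result is a short solution with objective $\Phi$. It therefore suffices to show that $\Phi$ attains its supremum on $\Pi$.

By Corollary 1 and weak duality, $\Pi$ is non-empty and $\Phi$ is bounded above. Moreover, $\Phi$ is a continuous function of
$$z=(s_0,\dots,s_M,\ \varphi_0,\dots,\varphi_M,\ \gamma\cdot U^M).$$
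The vector $z$ ranges over a linear image of $\Pi$, which is closed. The $s_i$ lie in $[0,T]$, and the $\varphi_i$ are bounded by (14), since $\varphi_0=d\cdot y^\circ$. Along a maximizing sequence $\Phi$ is bounded, hence so is $\gamma\cdot U^M$. A subsequence of the vectors $z$ thus converges, and its limit is the image of a maximizer. □

The attainment in the last paragraph is also a special case of the Frank–Wolfe theorem [4].

### 3.3. Proof of Theorem 1

Take best short solutions of (1) and (2). Their gap is non-negative by Proposition 1. By Corollary 1 it is at most $(\overline W-\underline V)T^2/(2N^2)$ for every $N$, so it is zero. These polygonal solutions are therefore complementary slack and optimal. □

## 4. Algorithm and remaining proofs

### 4.1. Proof of Theorem 2

Give the two solutions of Section 3.3 a common partition $0=t_0<\dots<t_N=T$. Put $\tau_n=t_n-t_{n-1}$, $x^n=x(t_n)$ and $q^n=q(T-t_n)$, and let $u^n,p^n$ be the controls on interval $n$.

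Let $S_n$ consist of the states that are not identically zero on interval $n$. These states are positive in its interior, so their partners vanish there. Thus the pair follows $S_1,\dots,S_N$, and its rates fit these patterns. In particular $p^n\cdot x^n=u^{n+1}\cdot q^n=0$, so (5) gives

$$
V(S_n)-V(S_{n+1})=\frac{p^n\cdot x^{n+1}}{\tau_{n+1}}+\frac{u^{n+1}\cdot q^{n-1}}{\tau_n}\ge0 .
$$

Where equality holds, delete $t_n$ from both solutions. The gap remains zero, and the patterns of the new pair satisfy (6). As observed in [14], a sequence with strictly decreasing values is determined by its set of terms. There are therefore at most $2^{2^{K+J}}$ such sequences.

The pairs that follow a given sequence are exactly the interpolants of the solutions of a finite linear system. With $P^n$ standing for $\int_0^{T-t_n}p$, the system consists of

$$
\begin{gathered}
0=t_0<\dots<t_N=T,\qquad 0=U^0\le\dots\le U^N,\qquad P^0\ge\dots\ge P^N=0,\\
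GU^n+Fy^n+x^n=\alpha+at_n,\qquad HU^n=bt_n,\qquad x^n\ge0,\\
G'P^n+H'r^n-q^n=\gamma+c(T-t_n),\qquad F'P^n=d(T-t_n),\qquad q^n\ge0,
\end{gathered}
$$

together with two requirements on each interval $n$. The states outside $S_n$ vanish at both ends. For each state in $S_n$, the component of $U$ or $P$ belonging to its partner has zero increment.

This system is homogeneous in its unknowns and $(T,\alpha,\gamma)$ jointly. Eliminating the unknowns shows that the validity region is a convex polyhedral cone. The covering follows from the existence of (6).

The algorithm is now as follows.

1. For each pattern $S$, solve one LP to decide whether it is admissible and, if so, to find $V(S)$.
2. For each sequence with strictly decreasing values, maximize $\varepsilon$ subject to its system, with $t_n-t_{n-1}\ge\varepsilon$ in place of the strict inequalities.
3. Stop at the first positive optimum and interpolate.

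By (6) it stops with an optimal pair, within the stated number of LPs. □

### 4.2. Proof of Theorem 3

(i) Let $B^*(S)$ consist of all $\dot r_i$, the $\dot q_j$ with $q_j\in S$, and the $p_k$ with $x_k\notin S$. Rates fitting $S$ are supported on $B(S)$ and $B^*(S)$. Assumption 2 gives $|B(S)|\ge K+I$ and $|B^*(S)|\ge J+L$. These sizes add up to $K+I+J+L$, so both inequalities are equalities.

A linear dependence among either set of columns, or a zero coefficient, would express the corresponding right-hand side with fewer columns. Assumption 2 excludes both, which proves (i).

(ii) We argue as in [14, Corollary 4]. Fix a pair following (6). Any optimal solution $(\tilde u,\tilde y,\tilde x)$ of (1) is complementary slack to its dual member. By (i), inside interval $n$ we have $p_k>0$ whenever $x_k\notin S_n$, and $q_j>0$ whenever $q_j\in S_n$. The corresponding $\tilde x_k$ and $\tilde u_j$ therefore vanish almost everywhere on that interval.

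Suppose $\tilde U(t_{n-1})=U(t_{n-1})$. For almost every $t$ in the interval, $(\tilde U-U,\tilde y-y,\tilde x-x)(t)$ is then a linear relation among the columns of $B(S_n)$, so it is zero. By continuity $\tilde U(t_n)=U(t_n)$. Induction on $n$ gives primal uniqueness, and the dual case is symmetric.

(iii) We use a form of the subproblem in [14, Section 4.5]. Let $S,S^+$ be consecutive in (6), and let $R\subseteq S\cap S^+$ be the set of states that are positive at their common breakpoint. It suffices to join $S$ to $S^+$ by a path of adjacent admissible patterns that all contain $R$.

We prove this for all problems at once, by induction on the number of admissible patterns with values strictly between $V(S^+)$ and $V(S)$. If $S,S^+$ are adjacent, there is nothing to do. Otherwise at least two states end.

Delete row $k$ of $G,F,a$ for each $x_k\in R$, and column $j$ of $G,H,c'$ for each $q_j\in R$. Assumption 2 is inherited, because restoring a primal or dual row costs at most one unit column. The admissible patterns of the reduced problem correspond to the original ones containing $R$, with the same values. We use the same names for them.

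Every remaining state vanishes at the breakpoint. Hence the rates of $S$ satisfy $\dot x\le0$ and $\dot q\ge0$, while those of $S^+$ satisfy $\dot x^+\ge0$ and $\dot q^+\le0$. For the reduced problem take

$$
T=2,\qquad \alpha=x^\circ=-\dot x,\qquad -\gamma=q^\circ=-\dot q^+,\qquad y^\circ=0,\quad r^\circ=0 .
$$

The primal rate of $S^+$ and the dual rate of $S$ verify Assumption 1(ii). By LP complementary slackness they also verify Assumption 1(i). Thus $\underline V=V(S^+)$ and $\overline W=V(S)$. The optimal pair follows $S,S^+$, with breakpoint $t_1=1$.

Multiply the boundary value of one ending state by $1+\varepsilon$, where $\varepsilon>0$. The same rates verify Assumption 1, so Theorem 2 supplies a sequence (6) for the modified problem. Along some sequence $\varepsilon\to0$, this sequence of patterns is constant and the interval lengths converge. Patterns determine rates, so the solutions converge to a complementary slack pair for $\varepsilon=0$. By (i) and (ii), both $S$ and $S^+$ occur in the sequence. By (6), they are its first and last terms.

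They cannot be its only terms, since an unmodified ending state would then force $t_1=1$, and the modified one would force $t_1=1\pm\varepsilon$. So there is an intermediate term. Each consecutive pair in the new sequence therefore has fewer admissible patterns between its values than $S,S^+$ had. The induction hypothesis joins each such pair. Concatenating these paths and restoring $R$ completes the proof. □

## 5. Example

Let $K=J=3$ and $I=L=1$, and let $\mathbf 1$ be the vector of three ones. Take

$$
G=\begin{bmatrix}-10&-1&3\\-1&0&1\\3&1&0\end{bmatrix},\qquad F=H'=\mathbf 1,\qquad b=d=1,\qquad a=c=\sqrt2\,\mathbf 1 .
$$

For probability vectors $u,p$ and a scalar $v$, we obtain rates by putting $\dot y=\dot r=\sqrt2-v$, $\dot x=v\mathbf 1-Gu$ and $\dot q=Gp-v\mathbf 1$. Their value is $2\sqrt2-v$. Consider the following six pairs of rates.

| $n$ | $v$ | $u$ | $\dot x$ | $p$ | $\dot q$ |
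|---|---|---|---|---|---|
| 1 | $-10$ | $(1,0,0)$ | $(0,-9,-13)$ | $(1,0,0)$ | $(0,9,13)$ |
| 2 | $0$ | $(0,1,0)$ | $(1,0,-1)$ | $(0,1,0)$ | $(-1,0,1)$ |
| 3 | $1/2$ | $(0,1,1)/2$ | $(-1/2,0,0)$ | $(0,1,1)/2$ | $(1/2,0,0)$ |
| 4 | $4/7$ | $(1,1,5)/7$ | $(0,0,0)$ | $(1,1,5)/7$ | $(0,0,0)$ |
| 5 | $3/5$ | $(0,3,2)/5$ | $(0,1/5,0)$ | $(1,0,4)/5$ | $(-1/5,0,0)$ |
| 6 | $3$ | $(0,0,1)$ | $(0,2,3)$ | $(1,0,0)$ | $(-13,-4,0)$ |

Choose any positive lengths $\tau_1,\dots,\tau_6$ with $\tau_3=2\tau_2$, and any real $y^\circ,r^\circ$. Put

$$
x^\circ=(0,\ 9\tau_1,\ 13\tau_1+\tau_2),\qquad q^\circ=(13\tau_6+\tau_5/5,\ 4\tau_6,\ 0),
$$
$$
\alpha=x^\circ+y^\circ\mathbf 1,\qquad \gamma=r^\circ\mathbf 1-q^\circ,\qquad T=\tau_1+\dots+\tau_6 .
$$

Integrating $\dot x$ forwards from $x^\circ$ and $\dot q$ backwards from $q^\circ$ gives a feasible complementary slack pair. The seven free parameters map linearly and invertibly to $(T,\alpha,\gamma)$, so these data fill an open set. The primal rate in row 6 and the dual rate in row 1 verify Assumption 1.

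To check Assumption 2, suppose that three columns of the primal matrix span $(\sqrt2\,\mathbf 1,1)$. Their span is a rational subspace, so it contains both $(\mathbf 1,0)$ and $(0,1)$. The first of these is the column of $\dot y$. Hence $(0,1)$ is a combination of that column and at most two others. This requires either a column of $G$ with two equal entries, or a solution of $Gu=v\mathbf 1$, $\mathbf 1\cdot u=1$ in which $u$ has a zero entry. There is no such column, and the only solution has $u=(1,1,5)/7$. The dual condition follows because $G$ is symmetric.

The optimal pair is therefore unique. At its first breakpoint both $x_2$ and $q_1$ end, so its first two bases are not adjacent. They are joined through the pattern with $u=(1,0,0)$ and $p=(0,1,0)$, inserted with length zero.

The converse part of Theorem 4 in the November 2002 version of [14] asks for adjacent bases with strictly positive lengths, for almost all $(T,\alpha,\gamma)$. The example shows that this clause needs a qualification. Theorem 3(iii) supplies one by allowing zero lengths, as [11, Theorem 3.1] does for controls that are measures. The algorithm of [14] instead perturbs $a,b,c,d$ when such ties occur.

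## 6. Discussion

The proof explains the form of Assumption 1(ii): it extends a complementary grid solution by one step beyond each end of the horizon. These two steps bound all the values in (9). The controls themselves may be large, but by (12) the objective depends only on $\varphi$ and $\gamma\cdot U(T)$. A jump that appears in the limit leaves $\varphi$ continuous, by (14), and can be spread over a neighbouring interval at no cost.

Corollary 1 also gives an error estimate. Under Assumption 1, the interpolated grid solutions are within $(\overline W-\underline V)T^2/(2N^2)$ of the optimal value.

The algorithm of Section 4.1 is an enumeration and serves only to establish finite exact solvability. We have not re-verified the particular pivot rule of [14], which passes directly between neighbouring validity regions. None of Theorems 1–3 depends on that rule.
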